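# A Fourier-Analytic Characterization of Robust Learnability against Evasion Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC dimension determines whether a concept class can be learned from polynomially many examples. No counterpart has been known for the exact-in-the-ball robust risk, even under the uniform distribution on the boolean hypercube, where robustness thresholds have been computed one class at a time. Gourdeau (2023) asks for such a complexity measure, and whether the robust risk can be related to the Fourier spectrum.

We first bound the robust risk by a weighted sum of squared Fourier coefficients. Our main result is that this bound is complete for every class closed under projections. Up to a constant factor in the adversary's budget, such a class is robustly learnable if and only if the bound certifies it, and if and only if it satisfies a condition involving only random noise. Moreover, its robustness threshold is $O(\log n)$ unless it is exactly learnable.

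We then consider constant-depth circuits over a projection-closed base class. Their robustness threshold is determined by the moments of the Fourier spectrum of the base class, or equivalently of its sensitivity. Whenever these circuits are robustly learnable, one fixed post-processing step makes every PAC learner for them robust, with polynomial overhead. Sample-efficient robust learning of these circuits against a growing budget also implies learning in subexponential time.

# 1 Introduction

A hypothesis that is almost always correct on clean data can still be wrong somewhere near almost every input. The *exact-in-the-ball* robust risk measures this failure. It is the probability that an adversary who flips $\rho$ bits of a test point can reach a point where the hypothesis and the target disagree. The *robustness threshold* of a concept class is the largest order of $\rho$ for which polynomially many examples suffice to make this risk small.

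Under the uniform distribution, the threshold is $\log n$ for conjunctions and decision lists, and $n$ for classes that can be learned exactly, such as parities (Gourdeau, 2023). The proofs exploit the syntax of each class. Section 5.4 of that thesis asks for a complexity measure that characterizes efficient robust learnability in general. It also explains why the Fourier argument of Linial et al. (1993) does not carry over to the robust risk. We show that a suitable replacement for that argument yields the complexity measure.

## 1.1 Main Contributions

Let $V_k(s)=\sum_{j\le k}\binom sj$ be the volume of a Hamming ball of radius $k$ in dimension $s$. For a real function $g$, a $\pm1$-valued concept $c$ and a set $A\subseteq\{0,1\}^n$, define

$$\|g\|_{(k)}^2=\sum_{S\subseteq[n]}V_k(|S|)\,\widehat g(S)^2,\qquad \mathsf{Vol}_k(c)=\|c\|_{(k)}^2,\qquad \mathsf{Cap}_k(A)=\min_{g\ge \mathbf 1_A}\|g\|_{(k)}^2 .$$

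We call the last two quantities the *spectral volume* and the *capacity*.

**Projection-closed classes.** A class is projection-closed if it is preserved by substituting constants and literals for variables. Conjunctions, decision lists, decision trees, affine parities, halfspaces, polynomial threshold functions, DNF formulas and circuits all have this property.

For $\rho=O(\log n)$, we show that such a class is robustly learnable at some budget $\Theta(\rho)$ if and only if its error regions satisfy

$$\mathsf{Cap}_{k}(A)\le \mathrm{poly}(n)\cdot\Pr(A)^{\Omega(1)}\qquad\text{for some }k=\Theta(\rho).$$

A third equivalent condition replaces the adversary by independent random bit flips (Theorem 5.1). For $\rho=\omega(\log n)$, robust learnability is equivalent to exact learnability (Theorem 5.6). Together, these results cover all budgets.

**Circuit classes.** Suppose that robust learnability should survive constant-depth boolean combinations of concepts, as standard sample-efficient learnability does. Then the criterion simplifies to $\mathsf{Vol}_{k}(c)\le\mathrm{poly}(n)$ for all concepts $c$ (Theorem 6.1). In particular, a purely statistical robustness assumption forces Fourier concentration, and hence a fast learning algorithm.

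**From PAC learners to robust learners.** If the target has polynomial spectral volume, any sufficiently accurate hypothesis can be made robust by a weighted vote over shifted copies of itself (Theorem 4.2). Nothing is assumed about the form of the hypothesis.

The characterizations determine thresholds up to a constant factor. They are proved for the uniform distribution and do not cover general log-Lipschitz distributions.

## 1.2 Structure

Sections 2 and 3 review the literature and the background. Section 4 contains the upper bounds. Sections 5 and 6 prove the two characterizations, and Section 7 lists open problems.

# 2 Literature Review

**Exact-in-the-ball robustness.** The closest work is that of Gourdeau et al. (2021, 2022), collected in Gourdeau (2023). It gives a $2^{\Omega(\rho)}$ lower bound for conjunctions, and upper bounds for decision lists and decision trees. Diochnos et al. (2018, 2020) derive lower bounds for much larger budgets from concentration of measure. None of these works gives a necessary and sufficient condition under the uniform distribution.

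**Other notions of robustness.** Learnability under the constant-in-the-ball risk is much better understood (Montasser et al., 2019, 2022; Hanneke and Shaeiri, 2026). In that setting the robust loss can be evaluated on the sample, which is impossible in ours. Lange and Vasilyan (2025) and Lange et al. (2026) efficiently learn classifiers of small boundary volume under continuous distributions. Robey et al. (2022) and Raman et al. (2023) study probabilistic robustness, which tolerates a small fraction of bad perturbations. Condition (b) of Theorem 5.1 is an exact-in-the-ball version of that notion.

**Post-processing.** Randomized smoothing certifies that a prediction is stable (Lecuyer et al., 2019; Cohen et al., 2019). We need the prediction to be correct as well, so we cancel the bias of smoothing by Richardson extrapolation. Related uses of the target's structure appear in the self-correction of low-sensitivity functions (Gopalan et al., 2016a) and in backdoor removal (Goldwasser et al., 2025).

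**Techniques.** Capacities, and their link to hitting probabilities through second moments, come from classical potential theory. Random identification of variables was used by Peres (2004). Bafna et al. (2020) combined it with small-set expansion, as we do in Theorem 5.6. Amplification by unions of random shifts appears in Lovett and Viola (2012). Mansour et al. (1993) showed that universal hash functions have high average sensitivity, and the proof of Lemma 6.2 gives a converse.

# 3 Background

**Notation.** We write $\mu$ for the uniform measure. Logarithms are in base 2, and $n$ is sufficiently large. Concepts take values $\pm1$, and we identify a concept with the set on which it is true. The *$\rho$-expansion* of a set $A$ is $A_\rho=\{x: B_\rho(x)\cap A\neq\emptyset\}$. If $A=\{x:c(x)\ne h(x)\}$, then

$$\mathrm{err}(c,h)=\mu(A),\qquad \mathsf R_\rho(c,h)=\mu(A_\rho).$$

The *error regions* of a class $\mathcal C$ are these sets $A$ for $c,h\in\mathcal C_n$.

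## 3.1 Robust Learning

All classes satisfy $\log|\mathcal C_n|\le\mathrm{poly}(n)$. By the Sauer–Shelah lemma, this is the same as having polynomial VC dimension.

A class is *$\rho$-robustly learnable* if $\mathrm{poly}(n,1/\epsilon,1/\delta)$ uniform examples suffice to achieve $\mathsf R_\rho\le\epsilon$ with probability $1-\delta$. Running time is unrestricted unless mentioned. The class is *$\Theta(\rho)$-robustly learnable* if it is $k$-robustly learnable for some $k=\Theta(\rho)$. Bounded budgets are always feasible, since $\mu(A_\rho)\le(n+1)^\rho\mu(A)$.

**Definition 3.1.** Let $K\ge1$ and $0<\theta\le1$. A family of sets is *$(\rho,K,\theta)$-tame* if each member satisfies $\mu(A_\rho)\le K\mu(A)^\theta$.

**Lemma 3.2.**

1. *A class is $\rho$-robustly learnable if and only if its error regions are $(\rho,\mathrm{poly}(n),\theta)$-tame for some constant $\theta$.*
2. *Suppose a class contains $\emptyset$, is closed under shifts $A\mapsto A\oplus v$, and is $\rho$-robustly learnable from polynomially many examples and membership queries. Then its members are $(\rho,\mathrm{poly}(n),\theta)$-tame for some constant $\theta$.*

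*Proof.* If the error regions are tame, then a consistent proper learner run to standard error $(\epsilon/K)^{1/\theta}$ is robust. By Occam's razor it needs polynomially many examples.

Conversely, suppose that $m\le(n/\epsilon)^a$ examples suffice for $\delta=1/4$, where $a\ge1$. Let $A\ne\emptyset$ be the error region of $c$ and $c'$, and set $\epsilon=\mu(A_\rho)/3$. Every $h$ satisfies $\mathsf R_\rho(c,h)+\mathsf R_\rho(c',h)\ge\mu(A_\rho)$, so no output succeeds for both targets. The runs on $c$ and $c'$ can be coupled to coincide with probability at least $1-m\mu(A)$. Hence $m\mu(A)\ge1/2$, which gives $\mu(A_\rho)\le6n\,\mu(A)^{1/a}$.

For the second statement, run the learner on the target $\emptyset$. A uniformly random shift of $A$ contains one of the $m$ points whose labels it sees with probability at most $m\mu(A)$. So for some $v$, the runs on $\emptyset$ and $A\oplus v$ coincide with probability at least $1-m\mu(A)$, and we conclude as before. ∎

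## 3.2 Noise, Subcubes and Projections

Let $D_p$ be the product distribution in which each bit equals 1 with probability $p\le1/2$. Define $N_pg(x)=\mathbb E_{r\sim D_p}\,g(x\oplus r)$. The operator $N_p$ multiplies $\widehat g(S)$ by $(1-2p)^{|S|}$, so $\langle g,N_pg\rangle$ is non-increasing in $p$.

A *$q$-random subcube* $Q$ is obtained by drawing $z$ uniformly and freeing each of its coordinates independently with probability $q$. Given $Q$, the point $z$ is uniform in $Q$. Writing $\mu_Q(A)$ for the density of $A$ in $Q$, we have

$$\mathbb E[\mu_Q(A)\mid z]=N_{q/2}\mathbf 1_A(z),\qquad \mathbb E[\mu_Q(A)^2]=\langle\mathbf 1_A,N_{q/2}\mathbf 1_A\rangle.\tag{1}$$

A *projection* is a map $\pi:\{0,1\}^m\to\{0,1\}^n$ each of whose coordinates is a constant or a literal. The set $\pi^{-1}A$ depends on at most $n$ variables. We regard it as a subset of $\{0,1\}^n$ by adding or deleting irrelevant variables, which changes neither its measure nor that of its expansions.

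A family is *projection-closed* if it is preserved by $A\mapsto\pi^{-1}A$. Shifts and restrictions to subcubes are special cases. The error regions of a projection-closed class form a projection-closed family.

A *random projection* on $m$ variables is drawn as follows. Independently, each $i\in[n]$ joins each of the disjoint blocks $I_1,\dots,I_m$ with probability $1/(2m)$, and joins no block with probability $1/2$. Draw $x$ uniformly, and let $\pi(y)$ be $x$ with the blocks $\{I_j:y_j=1\}$ flipped. Two properties are immediate:

* If $y,y'$ are at distance $d$, then $(\pi(y),\pi(y'))$ is distributed as $(x,x\oplus r)$ with $r\sim D_{d/(2m)}$.
* For each $y_0$, the map $y\mapsto\pi(y\oplus y_0)$ has the same law as $\pi$.

## 3.3 Fourier Analysis

Let $W^{>k}(f)=\sum_{|S|>k}\widehat f(S)^2$, and define $W^{\ge k}$ likewise. The *sensitivity* $s(f,x)$ is the number of $i$ with $f(x^{\oplus i})\ne f(x)$. We use the estimates

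$$V_k(s)\le(s+1)^k,\qquad V_k(s)\le q^{-k}(1+q)^s\quad(0<q\le1),\qquad V_k(s)^2\le9^kV_{2k}(s).\tag{2}$$

The last holds because a set of size at most $2k$ is the union of at most $3^{2k}$ ordered pairs of sets. We also use the following published results, in which $f$ is boolean and $k\geq 1$.

* **(F1) Small-set expansion** (O'Donnell, 2014, Chapter 9). $\langle\mathbf 1_A,N_p\mathbf 1_A\rangle\le\mu(A)^{1/(1-p)}\le\mu(A)^{1+p}$.
* **(F2) Biased hypercontractivity** (O'Donnell, 2014, Chapter 10). Let $T_\lambda$ multiply the degree-$j$ part of a function in $L^2(D_p)$ by $\lambda^j$. If $b>2$ and $0\le\lambda\le(b-1)^{-1/2}p^{1/2-1/b}$, then $\|T_\lambda\varphi\|_2\le\|\varphi\|_{b/(b-1)}$.
* **(F3)** (Lovett et al., 2018, conjectured by Gopalan et al., 2016b). $\sum_S|S|^k\widehat f(S)^2\le(2k)^{O(k)}\,\mathbb E_x\,s(f,x)^k$.
* **(F4)** (Keller and Klein, 2020, Theorem 1.7). Some boolean $f'$ of degree at most $k$ satisfies $\mathrm{err}(f,f')\le2^{O(k)}W^{>k}(f)$. Their bound is $w+w^2(2\ln(1/w))^k/k!\le(1+2^k)w$ for a tail $w\le2^{-Ck}$, with $C$ an absolute constant. For larger tails the statement is trivial.
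* **(F5)** (Nisan and Szegedy, 1994). A boolean function of degree $k$ has a decision tree of depth $\mathrm{poly}(k)$.
* **(F6)** (Linial et al., 1993). If $f$ has an AND/OR/NOT circuit of size $M$ and depth $d$, then $W^{>u}(f)\le2M\,2^{-u^{1/d}/20}$.

# 4 Robust Risk and the Fourier Spectrum

## 4.1 A Maximal Inequality

The obstacle noted by Gourdeau (2023) is the maximum over $B_\rho(x)$ inside the expectation. We remove it by expanding the function around $x$.

**Theorem 4.1.** *Every $g:\{0,1\}^n\to\mathbb R$ satisfies*

$$\mathbb E_x\max_{z\in B_\rho(x)}g(z)^2\le5^\rho\|g\|_{(\rho)}^2 .$$

*Consequently $\mathsf R_\rho(c,\mathrm{sgn}\,g)\le5^\rho\|c-g\|_{(\rho)}^2$ and $\mu(A_\rho)\le5^\rho\,\mathsf{Cap}_\rho(A)$.*

*Proof.* Let $L_ig(x)=(g(x)-g(x^{\oplus i}))/2$ and $L_U=\prod_{i\in U}L_i$. Then $L_Ug=\sum_{S\supseteq U}\widehat g(S)\chi_S$, and flipping bit $i$ is the operator $I-2L_i$. If $z$ differs from $x$ on a set $T$ with $|T|\le\rho$, Cauchy–Schwarz gives

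$$g(z)^2=\Big(\sum_{U\subseteq T}(-2)^{|U|}L_Ug(x)\Big)^2\le5^\rho\sum_{|U|\le\rho}(L_Ug(x))^2 .$$

The right-hand side does not depend on $T$, and its mean is $5^\rho\|g\|_{(\rho)}^2$ by Parseval's identity. Both consequences follow from Markov's inequality. ∎

## 4.2 Making Any Hypothesis Robust

**Theorem 4.2.** *Let $\rho\ge1$, $B\geq 1$ and $0<\epsilon,\delta<1$. One can sample $2^{O(\rho)}(n+\log\frac1\delta)$ shifts $r_i$ and weights $w_i$, from these parameters alone, with the following property. For any $c,h$ with*

$$\mathsf{Vol}_{2\rho}(c)\le B\qquad\text{and}\qquad\mathrm{err}(c,h)\le2^{-14\rho-8}\,\epsilon^2/B,$$

*the vote $h'(z)=\mathrm{sgn}\sum_iw_i\,h(z\oplus r_i)$ satisfies $\mathsf R_\rho(c,h')\le\epsilon$ with probability at least $1-\delta$.*

Noise hides the adversary's flips, but it also blurs the target. We therefore smooth at $\rho$ different rates and extrapolate to rate zero.

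*Proof.* Let $\lambda=\frac1{1440}\big(\frac{\epsilon}{32B}\big)^{1/\rho}$, and let $p_j=\lambda j/\rho$ for $\rho<j\le2\rho$. The Lagrange weights for extrapolating from these nodes to 0 are $\ell_j=\prod_{i\ne j}\frac i{i-j}$. They satisfy

$$|\ell_j|=\frac\rho j\binom{2\rho}\rho\binom{\rho-1}{j-\rho-1},\qquad\sum_j|\ell_j|\le\frac{8^\rho}2 .$$

Put $\Lambda=\sum_j\ell_jN_{p_j}$, and write $c-\Lambda h=(c-\Lambda c)+\Lambda(c-h)$.

*The first term.* The operator $I-\Lambda$ multiplies Fourier level $s$ by $\kappa_s=1-\sum_j\ell_j(1-2p_j)^s$. Clearly $|\kappa_s|\le8^\rho$. The interpolation remainder formula for $p\mapsto(1-2p)^s$ also gives

$$|\kappa_s|\le2^\rho\binom s\rho\prod_jp_j\le(4\lambda)^\rho V_\rho(s).$$

Thus $\kappa_s^2\le(32\lambda)^\rho V_\rho(s)$. By Theorem 4.1 and (2),

$$\mathbb E_x\max_{B_\rho(x)}(c-\Lambda c)^2\le(1440\lambda)^\rho B=\epsilon/32 .$$

So $|c-\Lambda c|<1/4$ throughout $B_\rho(x)$, except with probability $\epsilon/2$ over $x$.

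*The second term.* If $\varphi\ge0$ and $z\in B_\rho(x)$, then $N_p\varphi(z)\le p^{-\rho}N_p\varphi(x)$, by comparing transition probabilities. Taking $\varphi=|c-h|$ gives

$$\mathbb E_x\max_{B_\rho(x)}|\Lambda(c-h)|\le(8/\lambda)^\rho\,\mathrm{err}(c,h)=11520^\rho\,\frac{32B}\epsilon\,\mathrm{err}(c,h)\le\epsilon/8 .$$

So this term is also below $1/4$ throughout $B_\rho(x)$, except with probability $\epsilon/2$.

*Sampling.* Replace each $N_{p_j}h$ by an average over $\lceil2\cdot64^\rho\ln(2^{n+1}\rho/\delta)\rceil$ shifts drawn from $D_{p_j}$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every average is within $8^{-\rho}$ of its mean at every point. The weighted vote is then within $1/2$ of $\Lambda h$ everywhere. Its sign equals $c$ wherever $|c-\Lambda h|<1/2$. ∎

**Corollary 4.3.** *Let $\rho=O(\log n)$, and suppose $\mathsf{Vol}_{2\rho}(c)\le\mathrm{poly}(n)$ for all $c\in\mathcal C_n$. Then any PAC learner for $\mathcal C$, run to error $\epsilon^2/\mathrm{poly}(n)$ and followed by a vote of polynomial size, is a $\rho$-robust learner. The learner may be improper and may use queries.*

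**Example 4.4.** Truncating a decision tree of size $M$ at depth $d$ shows that $W^{>d}\le4M2^{-d}$. By (2) with $q=1/2$, its spectral volume of order $k$ is $O(2^kM)$. So every polynomial-time learner for decision trees, such as the query algorithm of Kushilevitz and Mansour (1993), yields a polynomial-time $\log n$-robust learner. The corresponding bound of Gourdeau (2023) requires the hypothesis to be a small tree as well.

# 5 Robustness Thresholds of Projection-Closed Classes

We now show that Theorem 4.1 accounts for every robust learnability result for projection-closed classes, up to a constant factor in the budget.

**Theorem 5.1.** *Let $\mathcal C$ be projection-closed, and let $\rho\to\infty$ with $\rho=O(\log n)$. The following are equivalent.*

**(a)** *$\mathcal C$ is $\Theta(\rho)$-robustly learnable.*

**(b)** *There are $k=\Theta(\rho)$, $K=\mathrm{poly}(n)$ and a constant $\theta>0$ such that, for every $p\in(0,1/2]$ and every error region $A$ with $\mu(A)\le p^k$,*

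$$\Pr_x\Big(\Pr_{r\sim D_p}(x\oplus r\in A)\ge p^{4k}\Big)\le Kp^{\theta k}.$$

**(c)** *There are $k=\Theta(\rho)$, $K=\mathrm{poly}(n)$ and a constant $\theta>0$ such that every error region satisfies $\mathsf{Cap}_k(A)\le K\mu(A)^\theta$.*

A single flip in a projection moves a whole block of the original variables. A ball of radius $\rho$ in a random projection therefore contains many samples of random noise, and this will give (b). To obtain (c), we apply (b) along a chain of shrinking subcubes.

## 5.1 From Adversarial to Random Perturbations

**Lemma 5.2.** *Let $A$ belong to a projection-closed, $(\rho,K,\theta)$-tame family, with $\rho\ge1$. Let $\nu\ge0$ be supported on $A$, with $\mathbb E\nu=1$. For every integer $M\ge2$,*

$$\langle\nu,N_{1/(2M)}\nu\rangle+(4/M)^{\rho/2}\|\nu\|_2^2\ \ge\ \frac1{K\mu(A)^\theta}.$$

*Proof.* Let $\pi$ be a random projection on $\rho M$ variables, arranged in $\rho$ groups of size $M$. Let $Y$ consist of the points with exactly one 1 in each group. Let $Z$ be the average of $\nu(\pi(y))$ over $y\in Y$, so that $\mathbb EZ=1$.

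If $Z>0$, then $\mathbf 0\in(\pi^{-1}A)_\rho$. By shift invariance, tameness and concavity,

$$\Pr(Z>0)\le\mathbb E\,\mu\big((\pi^{-1}A)_\rho\big)\le K\,\mathbb E\big[\mu(\pi^{-1}A)^\theta\big]\le K\mu(A)^\theta .$$

Cauchy–Schwarz now gives $\mathbb EZ^2\ge1/(K\mu(A)^\theta)$.

On the other hand, $\mathbb EZ^2=\mathbb E_j\langle\nu,N_{j/(\rho M)}\nu\rangle$, where $j$ is the number of groups in which two random points of $Y$ differ. Terms with $j\ge\rho/2$ are at most $\langle\nu,N_{1/(2M)}\nu\rangle$. The other terms are at most $\|\nu\|_2^2$, and $\Pr(j<\rho/2)\le2^\rho M^{-\rho/2}$. ∎

**Lemma 5.3.** *For each $\theta$ there is a constant $C$ with the following property. Let $A$ belong to a projection-closed, $(\rho,K,\theta)$-tame family, with $\rho\geq1$. If $\mu(A)\le\beta\le2^{-\rho}$ and $0<p\le\beta^{C/\rho}$, then*

$$\mu\{x:N_p\mathbf 1_A(x)\ge\beta^4\}\le2K\beta^{\theta/2}.$$

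*Proof.* Set

$$t=\beta^4,\qquad M=\lceil4\beta^{-8/\rho}\rceil,\qquad p'=\frac1{4M},\qquad b=\frac{16}\theta,\qquad C=\frac b2\big(8+\log(20b)\big).$$

Then $(4/M)^{\rho/2}\le t$. Since $p'\ge\beta^{8/\rho}/20$ and $\beta^{1/\rho}\le1/2$, we also have $p\le(p'/b)^{b/2}$.

Let $H=\{x:N_p\mathbf 1_A(x)\ge t\}$, which we may assume is non-empty. Draw $x\sim\mu$, $r\sim D_p$ and $r'\sim D_{p'}$ independently. For $x\in H$, let $\varphi_x(r)=\mathbf 1_A(x\oplus r)/N_p\mathbf 1_A(x)$. This function has mean 1 and is at most $1/t$. Define

$$\Phi(x,r)=\frac{\mathbf 1_H(x)\varphi_x(r)}{\mu(H)},\qquad\nu(z)=\mathbb E[\Phi\mid x\oplus r=z].$$

Then $\nu$ has mean 1 and is supported on $A$. Moreover $\|\nu\|_2^2\le\|\nu\|_\infty\le1/(t\mu(H))$.

We claim that the additional noise $r'$ removes most of the factor $1/t$. Put $w=r\oplus r'$. We have $N_{p'}\nu(y)=\mathbb E[\Phi\mid x\oplus w=y]$. Conditioning on the pair $(x,w)$ instead can only increase the second moment, so

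$$\|N_{p'}\nu\|_2^2\le\frac1{\mu(H)}\max_{x\in H}\ \mathbb E_w\big(\mathbb E[\varphi_x(r)\mid w]\big)^2 .$$

The pairs $(r_i,w_i)$ are independent, and their correlation coefficient $\lambda$ satisfies

$$\lambda^2=\frac{(1-2p')^2p(1-p)}{\mathrm{Var}(w_i)}\le\frac p{p'}\le\frac{p^{1-2/b}}b .$$

Here we used $\mathrm{Var}(w_i)\ge p'(1-p')$. Conditioning on $w$ sends each normalized degree-$j$ character of $r$ to $\lambda^j$ times the corresponding character of $w$. By (F2),

$$\mathbb E_w\big(\mathbb E[\varphi_x\mid w]\big)^2=\|T_\lambda\varphi_x\|_2^2\le\|\varphi_x\|_{b/(b-1)}^2\le t^{-2/b}=\beta^{-\theta/2}.$$

Finally, $(1-2p')^2\ge1-1/M$ gives $\langle\nu,N_{1/(2M)}\nu\rangle\le\|N_{p'}\nu\|_2^2$. Lemma 5.2 therefore yields

$$\frac1{K\beta^\theta}\le\frac{\beta^{-\theta/2}+1}{\mu(H)},$$

which implies the lemma. ∎

## 5.2 From Random Perturbations to Capacity

**Lemma 5.4.** *Suppose a projection-closed family satisfies condition (b) with parameters $k\ge1$, $K\ge1$ and $\theta\le1$. Let $\ell=\lfloor\theta k/4\rfloor$. Then each member with $\mu(A)<2^{-k}$ satisfies $\mathsf{Cap}_\ell(A)=O_\theta(K\mu(A)^{\theta/2})$.*

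*Proof.* Assume $\beta=\mu(A)>0$. Set $\beta_j=\beta^{2^j}$ and $p_j=\beta_j^{1/k}<1/2$.

Draw $z$ uniformly and let $Q_0=\{0,1\}^n$. Obtain $Q_{j+1}$ from $Q_j$ by keeping each free coordinate free with probability $2p_j$, and fixing the others according to $z$. Write $a_j=\mu_{Q_j}(A)$, and define

$$\mathcal E_j=\{a_j\le\beta_j\text{ and }a_{j+1}>\beta_{j+1}\},\qquad g_j(z)=\Pr(\mathcal E_j\mid z).$$

We have $a_0=\beta_0$. If $z\in A$, then almost surely $Q_j=\{z\}$ and $a_j=1$ for all large $j$, so some $\mathcal E_j$ occurs. Hence $\sum_jg_j\ge\mathbf 1_A$. It remains to bound the norms of the $g_j$.

*The events are rare.* Fix $Q_j$ with $a_j\le\beta_j$. The restriction $A'$ of $A$ to $Q_j$ belongs to the family. By (1), the mean of $a_{j+1}$ given $z$ is $N_{p_j}\mathbf 1_{A'}(z)$. By (b), this mean is below $\beta_j^4$ except with probability $K\beta_j^\theta$. Markov's inequality gives

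$$\Pr(\mathcal E_j)\le K\beta_j^\theta+\beta_j^2\le2K\beta_j^\theta .$$

*The functions are smooth.* The subcube $Q_{j+1}$ is $q_j$-random, where $q_j=\prod_{i\le j}2p_i\ge p_j^2$. Let $Y_S$ equal $\chi_S(z)$ if $S$ contains no free coordinate of $Q_{j+1}$, and 0 otherwise. The $Y_S$ are orthogonal, with $\mathbb EY_S^2=(1-q_j)^{|S|}$.

Given $Q_j$ and $Q_{j+1}$, the point $z$ is uniform in $Q_{j+1}$. Thus $\widehat{g_j}(S)=\mathbb E[\mathbf 1_{\mathcal E_j}Y_S]$, and Bessel's inequality gives

$$\sum_S(1-q_j)^{-|S|}\,\widehat{g_j}(S)^2\le\Pr(\mathcal E_j).$$

By (2), $V_\ell(s)\le q_j^{-\ell}(1-q_j)^{-s}$. Also $q_j^{-\ell}\le\beta_j^{-\theta/2}$ by the choice of $\ell$. Therefore $\|g_j\|_{(\ell)}^2\le2K\beta_j^{\theta/2}$. Since $\beta<1/2$,

$$\Big\|\sum_jg_j\Big\|_{(\ell)}\le\sqrt{2K}\sum_j\beta^{2^j\theta/4}=O_\theta\big(\sqrt K\beta^{\theta/4}\big).\qquad∎$$

*Proof of Theorem 5.1.* Throughout, $2^{O(\rho)}=\mathrm{poly}(n)$.

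(a) ⇒ (b). By Lemma 3.2, the error regions are $(\rho',K,\theta)$-tame for some $\rho'=\Theta(\rho)$. Take $C$ from Lemma 5.3, and let $k=\lfloor\rho'/C\rfloor$ and $\beta=p^k$. Then $p\le\beta^{C/\rho'}$. The probability in (b) is at most $2^{\rho'+1}K\beta^{\theta/2}$. This follows from the lemma if $\beta\le2^{-\rho'}$, and is trivial otherwise.

(b) ⇒ (c). If $\mu(A)<2^{-k}$, apply Lemma 5.4. Otherwise the function $g\equiv1$ gives $\mathsf{Cap}_\ell(A)\le1\le2^k\mu(A)^{\theta/2}$.

(c) ⇒ (a). By Theorem 4.1, the error regions are $(k,5^kK,\theta)$-tame. Now apply Lemma 3.2. ∎

**Remark 5.5.** These conditions also give robust learnability under every product distribution $D$ with means in $[\eta,1-\eta]$, for constant $\eta>0$. Such a $D$ is a mixture of uniform distributions on subcubes in which each coordinate is independently free with probability $2\eta$. Given $x\sim D$, any fixed $k$ coordinates are all free with probability at least $\eta^k$. Applying $(k,K,\theta)$-tameness inside the subcube, and then concavity, gives $\eta^kD(A_k)\le K\,D(A)^\theta$.

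## 5.3 Superlogarithmic Budgets

**Theorem 5.6.** *A projection-closed class is $\rho$-robustly learnable for some $\rho=\omega(\log n)$ if and only if it is exactly learnable from polynomially many uniform examples.*

*Proof.* An exact learner is robust at every budget. Conversely, let the error regions be $(\rho,K,\theta)$-tame with $K=\mathrm{poly}(n)$. Choose $m=O(\log n)$ with $K(3/4)^{\theta m}<1$, and note that $m\le\rho$.

Suppose an error region has $0<\mu(A)\le4^{-m}$. For a random projection on $m$ variables, (F1) gives

$$\mathbb E\big[\mu(\pi^{-1}A)\mid\pi(\mathbf 0)\in A\big]\le\mathbb E_y\,\mu(A)^{|y|/(2m)}\le\mathbb E_y\,2^{-|y|}=(3/4)^m .$$

So some non-empty error region depends on at most $m$ variables and has measure at most $(3/4)^m$. Its $\rho$-expansion is the whole cube, which contradicts tameness.

Distinct concepts therefore disagree with probability greater than $4^{-m}=1/\mathrm{poly}(n)$. A consistent proper learner then identifies the target from polynomially many examples. ∎

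# 6 Robustness Thresholds of Circuit Classes

A *circuit class over $\mathcal C$* is specified by constants $d$ and $a$. It consists of the unbounded fan-in AND/OR/NOT circuits of depth at most $d$ and size at most $n^a$, whose inputs are constants or concepts from $\mathcal C_n$. If $\mathcal C$ is projection-closed, so is each circuit class over it.

**Theorem 6.1.** *Let $\mathcal C$ be projection-closed, and let $\rho\to\infty$ with $\rho=O(\log n/\log\log n)$. The following are equivalent.*

**(a)** *Every circuit class over $\mathcal C$ is $\Theta(\rho)$-robustly learnable.*

**(b)** *The same holds when polynomially many membership queries are allowed.*

**(c)** *For some $k=\Theta(\rho)$, we have $\max_{c\in\mathcal C_n}\mathbb E_x\,s(c,x)^k\le\mathrm{poly}(n)$.*

**(d)** *For some $k=\Theta(\rho)$, we have $\max_{c\in\mathcal C_n}\mathsf{Vol}_k(c)\le\mathrm{poly}(n)$.*

*When these hold, the vote of Theorem 4.2 makes every PAC learner for every circuit class over $\mathcal C$ robust at a budget $\Theta(\rho)$, with polynomial overhead.*

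The upper bound on $\rho$ loses nothing. Any non-constant concept projects to the literals, and circuits over literals already have threshold $\log n/\log\log n$ (Corollary 6.6). Some closure under combinations is needed, since parities are exactly learnable but violate (c).

The main implication is (b) ⇒ (c). We show that a dense set with many outgoing edges can be turned into a hash function, and hence into a sparse set with a large expansion. We then show that sparse sets in a tame family become dense in random subcubes, so that the first step applies to them too.

## 6.1 A Sample Complexity Lower Bound from Sensitivity

For $A\ne\emptyset$, let $J(A)$ be the average, over $x\in A$, of the number of neighbours of $x$ outside $A$.

**Lemma 6.2.** *Suppose $\mu(A)\ge n^{-a}$ with $a\ge1$, and $J=J(A)\ge16$. Let $m=\lfloor J/8\rfloor$. For every $\rho\ge1$, some circuit of depth $O(1)$ and size $n^{O(a)}$ over projections of $A$ computes a set $Z$ with*

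$$\mu(Z)\le16/V_\rho(m),\qquad\mu(Z_\rho)\ge1/8 .$$

*Proof.* For a set $F$, let $\partial_F(p)=\Pr(x\in F,\ x\oplus r\notin F)$, where $r\sim D_p$. This is non-decreasing in $p$. Put $\eta=1/(2\log n)$.

*Choosing a noise rate.* For $\tau>0$, let $p=(1-e^{-\tau})/2$ and

$$\psi(\tau)=\partial_A(p)=\sum_S\widehat{\mathbf 1_A}(S)^2\big(1-e^{-\tau|S|}\big)\le\mu(A).$$

Since $\sum_S|S|\widehat{\mathbf 1_A}(S)^2=\mu(A)J/2$, we have $\psi(1/n)\ge\mu(A)J/(4n)$.

Let $L$ be the least integer with $2^L/n>8/J$, so that $1\le L\le\log n$. Suppose $\psi(2\tau)\ge2(1-\eta)\psi(\tau)$ for all $\tau=2^j/n$ with $0\le j<L$. Then $\psi(2^L/n)\ge2^{L-1}\psi(1/n)>\mu(A)$, which is impossible. So we can fix $\tau\in[1/n,8/J]$ with

$$2\psi(\tau)-\psi(2\tau)>2\eta\,\psi(\tau).$$

The corresponding rate satisfies $p\le4/J\le1/(2m)$.

*An unstable set.* Let $u=|\mathbf 1_A-N_p\mathbf 1_A|$. Thus $u(x)$ is the probability that noise changes whether $x$ lies in $A$. Parseval's identity gives $\mathbb Eu^2=2\psi(\tau)-\psi(2\tau)$. Hence $\mathbb E[\mathbf 1_{A'}u^2]\ge\eta\psi(\tau)$, where $A'$ is either $A$ or its complement.

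For $r\sim D_p$, let $F_r=\{x\in A':x\oplus r\notin A'\}$. Then

$$\mathbb E_r\,\mu(F_r)=\psi(\tau),\qquad\mathbb E_r\,\partial_{F_r}(p)\ge\mathbb E[\mathbf 1_{A'}u^2]\ge\eta\psi(\tau).$$

So some $F=F_r$ satisfies $\partial_F(p)\ge\frac\eta2(\mu(F)+\psi(\tau))$. In particular $\mu(F)\ge n^{-O(a)}$. Also $\mu(F)\le1/2$, because $F$ and $F\oplus r$ are disjoint.

*A hash function.* Let $\ell=\lfloor1/(2\mu(F))\rfloor\ge1/(4\mu(F))$. Let $G:\{0,1\}^m\to\{0,1\}$ be the OR of $\ell$ independent random projections of $F$. For $y,y'$ at distance $d\ge1$, write $\partial=\partial_F(d/(2m))\ge\eta\mu(F)/2$. Then

$$\Pr(G(y)\ne G(y'))\ge(1-\mu(F))^\ell-(1-\mu(F)-\partial)^\ell\ge\tfrac12\big(1-e^{-\ell\partial}\big)\ge\eta/32 .$$

Take $T=\lceil32\ln(n)/\eta\rceil$ independent copies $G_i$, together with uniform bits $\xi_0,\dots,\xi_T$. Set $H=\xi_0\oplus\bigoplus_i\xi_iG_i$. Each value $H(y)$ is uniform. Two values $H(y)$ and $H(y')$ are independent once some $G_i$ separates $y$ from $y'$. Therefore

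$$\Pr(H(y)=H(y')=0)\le\tfrac14(1+1/n).$$

Since $T=O(\log^2n)$, the parity can be computed in constant depth and polynomial size, by splitting it into blocks of $\log n$ bits.

*A sparse set with a large expansion.* Let $V=V_\rho(m)$ and $w=\lfloor\log V\rfloor\le n$. Let $Z$ be the set of common zeros of $w$ independent copies of $H$.

The number of points of $Z$ in a given ball of radius $\rho$ has mean $\lambda=V2^{-w}\ge1$ and second moment at most $\lambda+e\lambda^2$. It is thus positive with probability at least $1/4$. So $\mathbb E\mu(Z_\rho)\ge1/4$, while $\mathbb E\mu(Z)\le2/V$. Some outcome then satisfies $\mu(Z_\rho)-V\mu(Z)/16\ge1/8$, which gives both bounds. ∎

## 6.2 Density in Random Subcubes

**Lemma 6.3.** *Let $A$ belong to a projection-closed, $(\rho,K,\theta)$-tame family, with $1\le\rho\le\log K$. Let $\beta_*=(3K)^{-2/\theta}$ and $\mu(A)\ge\beta>0$. Then, for some $q\ge\beta^{10/(\theta\rho)}$, a $q$-random subcube satisfies*

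$$\Pr(\mu_Q(A)\ge\beta_*)\ge\beta^{4/\theta}.$$

*Proof.* If $\beta\ge\beta_*$, take $q=1$. Otherwise let $\alpha=\mu(A)$, $\beta_+=\beta^{1-\theta/2}$ and $M=\lceil4\beta^{-2/\rho}\rceil$. Since $\beta\le2^{-\rho}$, we have $M\le\beta^{-5/\rho}$.

Apply Lemma 5.2 to $\nu=\mathbf 1_A/\alpha$. By (1), a $(1/M)$-random subcube satisfies

$$\mathbb E\,\mu_Q(A)^2\ge\alpha\big(\alpha^{1-\theta}/K-\beta\big)\ge2\alpha\beta_+ .$$

The left-hand side is at most $\alpha\beta_++\Pr(\mu_Q(A)\ge\beta_+)$. Hence $\mu_Q(A)\ge\beta_+$ with probability at least $\beta^2$.

Repeat this step inside $Q$, along the sequence $\beta_j=\beta^{(1-\theta/2)^j}$, until $\beta_j\ge\beta_*$. Step $j$ uses a rate of at least $\beta_j^{5/\rho}$ and succeeds with conditional probability at least $\beta_j^2$. The rates do not depend on earlier outcomes, so the final subcube is $q$-random, with $q$ their product. Both bounds follow from $\prod_j\beta_j\ge\beta^{2/\theta}$. ∎

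## 6.3 Spectral Volume of Circuits

**Lemma 6.4.** *Let $1\le k=O(\log n/\log\log n)$. If $\mathsf{Vol}_k$ is polynomially bounded on $\mathcal C$, then it is polynomially bounded on each circuit class over $\mathcal C$.*

*Proof.* Let $g=\Gamma(c_1,c_2,\dots)$, where $\Gamma$ has constant depth and polynomial size. By (F5), feeding boolean functions of degree at most $k$ into $\Gamma$ gives a constant-depth circuit of size $2^{\mathrm{polylog}(n)}$. By (F6), there is an integer $u=\mathrm{polylog}(n)$ such that all these circuits have $W^{\ge u}\le n^{-k}$.

Fix an integer $d\in[u,n]$, and let $Q$ be a $q$-random subcube with $q=u/d$. For any $f$, the standard restriction identity (O'Donnell, 2014, Chapter 4) reads

$$\mathbb E\,W^{\ge j}(f|_Q)=\sum_S\widehat f(S)^2\Pr(\mathrm{Bin}(|S|,q)\ge j).$$

It gives $\mathbb EW^{>k}(c_i|_Q)\le q^k\mathsf{Vol}_k(c_i)$. It also gives $\mathbb EW^{\ge u}(g|_Q)\ge W^{\ge d}(g)/2$, because $\mathrm{Bin}(d,q)$ has median $u$.

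Replace each $c_i|_Q$ by its approximation from (F4), and call the resulting function $g_Q$. By a union bound, $\mathbb E\,\mathrm{err}(g|_Q,g_Q)\le\mathrm{poly}(n)\,q^k$. Moreover,

$$W^{\ge u}(g|_Q)\le2n^{-k}+8\,\mathrm{err}(g|_Q,g_Q).$$

Since $u^k=\mathrm{poly}(n)$, we obtain $W^{\ge d}(g)\le\mathrm{poly}(n)\,d^{-k}$. By (2),

$$\mathsf{Vol}_k(g)\le u^k+\sum_{d=u}^n(d+1)^kW^{\ge d}(g)\le\mathrm{poly}(n).\qquad∎$$

## 6.4 Proof of Theorem 6.1

The implication (a) ⇒ (b) is trivial. The implication (c) ⇒ (d) follows from (F3) and (2), since $k^{O(k)}=\mathrm{poly}(n)$. Lemma 6.4 and Corollary 4.3 show that (d) implies the final assertion. Applying that assertion to a consistent learner gives (a).

It remains to prove (b) ⇒ (c). Let $\mathcal F$ be a circuit class containing all CNFs of size $O(n)$ over $\mathcal C$. By Lemma 3.2, its members are $(\rho_1,K,\theta)$-tame, with $\rho_1=\Theta(\rho)$ and $n\le K\le\mathrm{poly}(n)$. Let $\beta_*=(3K)^{-2/\theta}$, which is inverse polynomial.

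**Claim 1.** *There is $J_*=n^{O(1/\rho)}$ such that $J(A)\le J_*$ for every $A\in\mathcal F$ with $\mu(A)\ge\beta_*$.*

*Proof of Claim 1.* Assume $J(A)\ge16$. The sets $Z$ supplied by Lemma 6.2 all lie in one circuit class over $\mathcal C$. That class is tame at some budget $\rho_2=\Theta(\rho)$, with polynomial $K$ and constant exponent.

Apply Lemma 6.2 with budget $\rho_2$. Since $\mu(Z_{\rho_2})\ge1/8$, tameness gives $\mu(Z)\ge1/\mathrm{poly}(n)$. Hence $V_{\rho_2}(m)\le\mathrm{poly}(n)$, where $m=\lfloor J(A)/8\rfloor$. As $V_{\rho_2}(m)\ge(m/\rho_2)^{\rho_2}$, we get $m\le\rho_2\,n^{O(1/\rho)}$. Finally, $\rho_2\le\log n\le n^{O(1/\rho)}$. ∎

Set $\gamma=\theta/20$ and $\sigma_0=\lceil\max\{16J_*^2,\log^6n\}\rceil$.

**Claim 2.** *For every $c\in\mathcal C_n$ and every integer $\sigma\in[\sigma_0,\sqrt n]$, we have $\Pr_x(s(c,x)\ge\sigma^2)<4\sigma^{-\gamma\rho_1}$.*

*Proof of Claim 2.* Suppose not, and put $\beta=\sigma^{-\gamma\rho_1}$. Assign the coordinates at random to $\sigma$ groups. A point of sensitivity at least $\sigma^2$ has a sensitive coordinate in every group with probability at least $1-\sigma e^{-\sigma}\ge1/2$. So for some partition and some $v\in\{\pm1\}$, the set

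$$A=\{x: c(x)=v,\text{ and every group contains an }i\text{ with }c(x^{\oplus i})\ne v\}$$

has measure at least $\beta$. This set belongs to $\mathcal F$, and each of its points has at least $\sigma$ neighbours outside it.

Lemma 6.3 gives $q\ge\sigma^{-1/2}$ such that a $q$-random subcube $Q$, drawn through a uniform point $z$, has $\mu_Q(A)\ge\beta_*$ with probability at least $\sigma^{-\rho_1/5}$. Let $\mathcal E$ be the event that $z\in A$ and $z$ has at most $2J_*$ neighbours in $Q\setminus A$.

Whenever $\mu_Q(A)\ge\beta_*$, Claim 1 applies to the restriction of $A$ to $Q$. By Markov's inequality, at least half of the points of $A\cap Q$ then have at most $2J_*$ neighbours in $Q\setminus A$. Hence

$$\Pr(\mathcal E)\ge\sigma^{-\rho_1/5}\beta_*/2\geq2^{-O(\log^2n)}.$$

On the other hand, given $z\in A$, the number of its neighbours in $Q\setminus A$ dominates $\mathrm{Bin}(\sigma,q)$. This binomial has mean at least $\sqrt\sigma\ge4J_*$. The Chernoff bound gives $\Pr(\mathcal E)\le e^{-\sqrt\sigma/8}\le e^{-(\log^3n)/8}$, a contradiction. ∎

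Now take $k=\lfloor\gamma\rho_1/4\rfloor=\Theta(\rho)$. By Claim 2,

$$\mathbb E_x\,s(c,x)^k\le\sigma_0^{2k}+\sum_{\sigma_0\le\sigma\le\sqrt n}4(\sigma+1)^{2k}\sigma^{-4k}\le\sigma_0^{2k}+4\sqrt n .$$

This is polynomial because $\sigma_0=n^{O(1/\rho)}$, which proves (c). ∎

## 6.5 Consequences

**Corollary 6.5.** *Under the conditions of Theorem 6.1, every circuit class over $\mathcal C$ can be $\Theta(\rho)$-robustly learned from random examples, to any inverse-polynomial risk, in time $2^{n^{O(1/\rho)}}=2^{n^{o(1)}}$.*

*Proof.* By Lemma 6.4, each circuit $g$ satisfies $W^{\ge d}(g)\le\mathsf{Vol}_k(g)(k/d)^k\le\mathrm{poly}(n)(k/d)^k$. This is below any given inverse polynomial for some $d=n^{O(1/\rho)}$. Run the low-degree algorithm of Linial et al. (1993), which takes time $n^{O(d)}$, and apply Theorem 4.2. ∎

**Corollary 6.6.** *Let $1\le W\le n$. Let $\mathcal C$ consist of the halfspaces with integer weights satisfying $\sum_i|w_i|\le W$. Every circuit class over $\mathcal C$ of sufficiently large depth and size exponent has robustness threshold*

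$$\Theta\Big(\frac{\log n}{\log(W\log n)}\Big),$$

*with or without membership queries. For $W=1$, which is $\mathsf{AC}^0$, the threshold is $\Theta(\log n/\log\log n)$.*

*Proof.* Each concept depends on at most $W$ variables, so $\mathsf{Vol}_k\le(W+1)^k$. Lemma 6.4 and Corollary 4.3 give learnability at the stated budget.

The circuits compute majority on $\Theta(W)$ bits and parity on $\lceil\log n\rceil^2$ bits. One of these is a balanced set with $J=\Omega(\sqrt W+\log^2n)$. For $\rho\le\log n$, this gives $V_\rho(\lfloor J/8\rfloor)\ge(W\log n)^{\Omega(\rho)}$. Lemmas 6.2 and 3.2 therefore exclude all budgets $\omega(\log n/\log(W\log n))$ up to $\log n$. Larger budgets are excluded by monotonicity. ∎

# 7 Summary of Results and Open Problems

| Concept classes | Budget | Criterion, with $k=\Theta(\rho)$ |
|---|---|---|
| Projection-closed | $\rho=O(\log n)$ | $\mathsf{Cap}_k(A)\le\mathrm{poly}(n)\,\mu(A)^{\Omega(1)}$ for all error regions |
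| Projection-closed | $\rho=\omega(\log n)$ | Exact learnability |
| All circuit classes over a projection-closed $\mathcal C$ | $\rho=O(\log n/\log\log n)$ | $\mathsf{Vol}_k(c)\le\mathrm{poly}(n)$ for all $c\in\mathcal C$ |

**Log-Lipschitz distributions.** Our lower bounds use the shift invariance of the uniform distribution, and our upper bounds use its product structure. We do not know whether the criterion of Theorem 6.1 suffices under all log-Lipschitz distributions.

**Membership queries.** Queries do not improve the threshold in Theorem 6.1. For general projection-closed classes, a characterization of robust learning with membership queries remains open.
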